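# Structure-Preserving Approximations to Gaussian Conic Chance Constraints with Bounded Conservatism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas and Sim approximate an uncertain conic constraint by constraints over the same cone, and bound the probability of violation under independent normal perturbations. Their approximation depends on a reference point in the cone and can be arbitrarily conservative. For the same model and violation probabilities $\epsilon\le0.1$, we construct a counterpart that **(a)** uses only linear equations and copies of the original cone, with no reference point, **(b)** always implies the chance constraint, and **(c)** has bounded conservatism. For a second order cone constraint with $N\ge2$ perturbations, it is an explicit SOCP of polynomial size with conservatism $O(1+\sqrt{\ln(1/\epsilon)/\ln N})$. For arbitrary proper cones we give an explicit version and a less conservative randomized version. The latter is safe for every draw, and its conservatism bound holds for each fixed solution with high probability. When $N$ is large, both bounds have optimal worst-case order among polynomial-size formulations whose coefficients do not depend on the cone.

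**Key words.** Robust Optimization – Conic Optimization – Chance Constraints

## 1. Introduction

Let $K\subset\mathbb R^d$ be a proper cone, that is, closed, convex, pointed and with nonempty interior. We study the chance constraint

$$\mathrm P\Big(a_0(x)+\sum_{j=1}^N\tilde z_ja_j(x)\in K\Big)\ge1-\epsilon, \tag{1}$$

where the $a_j(x)$ are affine in the decision $x$ and $\tilde z\sim\mathcal N(0,I)$. We suppress $x$ and write $A=[a_1,\dots,a_N]$.

Bertsimas and Sim [6] fix a point $V\in\operatorname{int}K$ and replace (1) by

$$a_0\succeq_K\Omega yV,\qquad t_jV\succeq_K\pm a_j\quad(j\le N),\qquad \|t\|_2\le y. \tag{2}$$

Their main result [6, Theorems 2 and 4] bounds the violation probability of any solution of (2) by

$$\frac{\sqrt e\,\Omega}{\alpha_{K,V}}\exp\Big(-\frac{\Omega^2}{2\alpha_{K,V}^2}\Big),\qquad\Omega>\alpha_{K,V},$$

where $\alpha_{K,V}$ compares the norm induced by $K$ and $V$ with a fixed Euclidean norm. They prove no bound on the conservatism of (2). They also observe that convexity is lost when $V$ is a variable.

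To measure conservatism we amplify the noise, in the spirit of [15]. Let

$$\mathcal X(\theta)=\{(a_0,A):\ \mathrm P(a_0+\theta A\tilde z\in K)\ge1-\epsilon\}.$$

We ask three things of a convex approximation $\mathcal R$.

**(a) Structure.** It is described by linear equations and constraints over $K$.

**(b) Safety.** $\mathcal R\subseteq\mathcal X(1)$.

**(c) Tightness.** $\mathcal X(\theta)\subseteq\mathcal R$ for a moderate $\theta$. We then call $\mathcal R$ *$\theta$-tight*.

System (2) need not satisfy (c) for any $\theta$. Take $K=\mathbb R^2_+$, $V=(1,1)$, $a_0=(1,\eta)$ and $a_1=(c,0)$ with $c,\eta>0$. Membership in $\mathcal X(\theta)$ does not depend on $\eta$, whereas (2) requires $\Omega c\le\eta$.

The closest later results known to us are the following.

1. **Semidefinite Programming (SDP).** Ben-Tal and Nemirovski [5] give a safe SDP approximation. With the moment bounds of So [19], it is $O(\sqrt{\ln(m/\epsilon)})$-tight for $m\times m$ matrices.
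2. **Second Order Cone Programming (SOCP) and convex quadratic constraints (QCQP).** The approach of [5] gives the factor $O(\sqrt{\ln(1/\epsilon)})$. The ellipsoidal robust counterpart has an exact description, due to Hildebrand [11]. In general both turn an SOCP into an SDP.
3. **Conic Programming.** Scenario approximations [8, 15] apply to every cone, but they are safe only with high probability over the sample. We know of no earlier polynomial-size approximation for general cones that is always safe and whose tightness is controlled by the geometry of the cone independently of $N$.

Our goal is to obtain (a), (b) and (c) together. Table 1 summarizes the result. There $\epsilon\le0.1$, $q$ is the $(1-\epsilon)$-quantile of $\mathcal N(0,1)$, and $k$ is any integer with $1\le k\le q^2$. The constants $\tau(K)\le\alpha(K)\le\sqrt d$ are defined in Section 2.

**Table 1.** Tightness of the proposed counterpart

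| Cone | Coefficients | Tightness |
|---|---|---|
| SOCP, QCQP | explicit | $10(\sqrt2+q/\sqrt k)$ |
| Any proper cone | explicit | $7\alpha(K)(\tau(K)+q/\sqrt k)$ |
| SDP of order $m$ | random | $23(\sqrt{2\ln2m}+q/\sqrt k)$ |
| Hyperbolicity cone of degree $m$ | random, pointwise | $23(\sqrt{2\ln2m}+q/\sqrt k)$ |
| Any proper cone | random, pointwise | $23(\tau(K)+q/\sqrt k)$ |

The explicit counterpart has $O(k^2N^211^k)$ conic constraints, and the random one has $O((Nd+\ln(1/\delta))11^k)$. The random counterpart is safe for every draw and tight with probability at least $1-\delta$. "Pointwise" means that this probability refers to one fixed element of $\mathcal X(\theta)$, such as an optimal solution.

A logarithmic $k$ keeps the size polynomial. For SOCP this gives constant tightness at inverse polynomial $\epsilon$ without leaving the class of SOCPs. For SDP it improves the order of [5, 19] when $\ln(1/\epsilon)\gg\ln m$, and matches it otherwise.

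The paper is organized as follows. Section 2 introduces the relevant norms, and Section 3 the counterpart. Section 4 proves safety and tightness. Section 5 gives matching lower bounds for general cones and returns to the choice of $V$. Section 6 concludes.

## 2. The model

Throughout, $0<\epsilon\le0.1$, $\bar\Phi$ is the standard normal tail, and $q=\bar\Phi^{-1}(\epsilon)$. Thus $1.28\le q\le\sqrt{2\ln(1/\epsilon)}$. From now on $|\cdot|$ is the Euclidean norm and $B_2$ its unit ball. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms.

### 2.1. Norms induced by the cone

For $V\in\operatorname{int}K$, let

$$\|u\|_V=\min\{t:\ tV\pm u\in K\}.$$

Let $\alpha(K,V)$ be the least $\alpha$ such that, in suitable linear coordinates, $|u|\le\|u\|_V\le\alpha|u|$ for all $u$. Let $\tau(K,V)$ be the Gaussian type 2 constant, the least $\tau$ such that

$$\mathrm E\Big\|\sum_i\tilde z_iu_i\Big\|_V\le\tau\Big(\sum_i\|u_i\|_V^2\Big)^{1/2}$$

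for all finite families $(u_i)$. We denote the suprema over $V$ by $\alpha(K)$ and $\tau(K)$. The following estimates use standard arguments.

**Proposition 1.**

**(a)** *$\tau(K,V)\le\alpha(K,V)\le\min\{\alpha_{K,V},\sqrt d\}$.*

**(b)** *For a second order cone, $\alpha(K)\le\sqrt2$.*

**(c)** *For the $m\times m$ semidefinite cone, and for every proper hyperbolicity cone of degree $m$, $\tau(K)\le\sqrt{2\ln2m}$.*

The proof is in Appendix A.

### 2.2. Two parameters of a chance constraint

We use three known facts. Let $p$ be a $\lambda$-Lipschitz function of a standard normal vector.

**(G1)** $\operatorname{Var}p\le\lambda^2$, and each of $\mathrm P(\pm(p-\mathrm Ep)\ge t)$ is at most $e^{-t^2/(2\lambda^2)}$ for $t\ge0$ [13].

**(G2)** If $p$ is convex, then $\mathrm P(p>\mathrm Ep+t)\le\bar\Phi(t/\lambda)$ for $t\ge0$. This is Gaussian isoperimetry [13], together with the fact that the median of $p$ is at most its mean [12].

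**(G3)** If $G$ is a $k\times N$ standard normal matrix, then for every matrix $A$ and every norm [9],

$$\mathrm E\max_{|y|\le1}\|AG^\top y\|\le\mathrm E\|A\tilde z\|+\sqrt k\max_{|c|\le1}\|Ac\|.$$

For $a_0\in\operatorname{int}K$, define

$$\ell=\mathrm E\|A\tilde z\|_{a_0},\qquad\sigma=\max_{|c|\le1}\|Ac\|_{a_0}.$$

**Proposition 2.**

**(a)** *If $a_0\in\operatorname{int}K$, $A\ne0$ and $\ell\le1$, then $\mathrm P(a_0+A\tilde z\notin K)\le\bar\Phi((1-\ell)/\sigma)$.*

**(b)** *If $(a_0,A)\in\mathcal X(1)$, then $a_0\in K$. If moreover $a_0\in\operatorname{int}K$, then*

$$\sigma\le1/q\le0.79,\qquad\ell\le1.79,\qquad\mathrm E\|A\tilde z\|_{a_0}^2\le4.$$

*Proof.* (a) A violation implies $\|A\tilde z\|_{a_0}>1$. Apply (G2).

(b) For $\phi$ in the dual cone, $\phi^\top(a_0+A\tilde z)\ge0$ with probability at least $1-\epsilon$. Hence $\phi^\top a_0\ge q|A^\top\phi|$. It follows that $a_0+qAc\in K$ whenever $|c|\le1$, which gives $a_0\in K$ and $\sigma\le1/q$.

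By symmetry, $\mathrm P(\|A\tilde z\|_{a_0}\le1)\ge0.8$, so the median of this norm is at most 1. Mean and median differ by at most one standard deviation. By (G1), $\ell\le1+\sigma$ and $\mathrm E\|A\tilde z\|_{a_0}^2\le\ell^2+\sigma^2\le4$. □

## 3. The proposed counterpart and its tractability

A *design of order $k$* is a list of matrices $F_1,\dots,F_L\in\mathbb R^{k\times N}$ with

$$\frac1{Lk}\sum_{b=1}^LF_b^\top F_b\preceq I. \tag{3}$$

Let $Y_1=\{-1,1\}$, and for $k\ge2$ let

$$Y_k=\{w/\sqrt k:\ w\in\mathbb Z^k,\ |w|\le2\sqrt k\}.$$

Given a design and $\Omega>0$, we introduce variables $U_1,\dots,U_L\in\mathbb R^{d\times k}$ and impose

$$\boxed{\ A=\frac1{Lk}\sum_{b=1}^LU_bF_b,\qquad a_0+\Omega U_by\in K\quad(y\in Y_k,\ b\le L).\ } \tag{4}$$

Let $\mathcal R(\Omega)$ be the set of $(a_0,A)$ for which (4) is solvable.

When (3) holds with equality, $U_b=AF_b^\top$ solves the equations in (4), and the conic constraints become scenario constraints. The freedom to choose other solutions lets us remove the effect of a few unusually large scenarios.

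**Proposition 3.**

**(a)** *$B_2\subseteq\operatorname{conv}Y_k\subseteq2B_2$, and (4) has at most $11^kL$ conic constraints.*

**(b)** *$\mathcal R(\Omega)$ is a closed convex cone. It is invariant under linear automorphisms of $K$ and under adding an element of $K$ to $a_0$. Its elements have $a_0\in K$.*

*Proof.* (a) The case $k=1$ is clear. If $|c|\le1$, then $\sqrt k\,c$ lies in a unit lattice cube whose vertices have norm at most $2\sqrt k$. This gives the first inclusion, and the second is immediate. The unit cubes centered at the points of $\sqrt k\,Y_k$ lie in a ball of radius $2.5\sqrt k$, whose volume is at most $(2.5\sqrt{2\pi e})^k<11^k$.

(b) By (a), $a_0\in K$, and each column $u$ of each $U_b$ satisfies $a_0\pm\Omega u\in K$. Since $K$ is proper, the $U_b$ remain bounded when $a_0$ does. This gives closedness. The other statements follow directly from (4). □

*Remark 1.* A quadratic constraint has a family of second order cone representations indexed by $\lambda>0$. Choosing $\lambda$ effectively is posed as an open problem in [6, Section 5]. These representations differ by the automorphisms $(p,r,w)\mapsto(\lambda p,r/\lambda,w)$ of the cone $\{p,r\ge0,\ pr\ge|w|^2\}$. Hence they all give the same feasible decisions in (4).

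## 4. Probabilistic guarantees and tightness

### 4.1. Safety of every design

**Theorem 1.** *For every design, every $\tau\ge\tau(K)$, every $\Omega\ge\tau$ and every $(a_0,A)\in\mathcal R(\Omega)$,*

$$\mathrm P(a_0+A\tilde z\notin K)\le\bar\Phi\big(\sqrt k\,(\Omega-\tau)\big).$$

*In particular, (4) is safe for $\Omega=\tau+q/\sqrt k$. If $a_0\in\operatorname{int}K$, it suffices that $\tau\ge\tau(K,a_0)$.*

*Proof.* Assume $A\ne0$, and first let $a_0$ be interior. By Proposition 3(a), $\|U_by\|_{a_0}\le|y|/\Omega$ for all $y$. The Cauchy–Schwarz inequality and (3) give

$$\|Ac\|_{a_0}\le\frac1{Lk\Omega}\sum_b|F_bc|\le\frac{|c|}{\Omega\sqrt k}.$$

Thus $\sigma\le1/(\Omega\sqrt k)$.

Let $U=[U_1,\dots,U_L]$. By (3) and (4), $AA^\top\preceq UU^\top/(Lk)$. Hence, for a standard normal $\tilde w\in\mathbb R^{Lk}$, the vector $U\tilde w/\sqrt{Lk}$ is distributed as $A\tilde z$ plus an independent centered normal vector. Each of the $Lk$ columns of $U$ has norm at most $1/\Omega$. By Jensen's inequality,

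$$\ell\le\frac{\mathrm E\|U\tilde w\|_{a_0}}{\sqrt{Lk}}\le\frac\tau\Omega.$$

Proposition 2(a) gives the bound.

If $a_0$ is on the boundary, apply the bound to $a_0+\eta V$ with $V$ interior, and let $\eta\downarrow0$. Since $K$ is closed, the violation events increase to the violation event at $\eta=0$. □

Bounding $\ell$ through covariance domination and type 2 is classical in the theory of 2-summing operators; see [16] and [17, Section 2.3]. It remains to find small designs for which (4) also accepts the reliable solutions.

### 4.2. An explicit design

Alon, Babai and Itai [2] construct a list of $L=O(k^2N^2)$ matrices in $\{-1,1\}^{k\times N}$ such that a uniformly chosen member $F$ has 4-wise independent uniform entries. Since $\mathrm EF^\top F=kI$, this list is a design. We call it the *sign design*.

The next lemma specializes the truncation argument of Haagerup and Musat [10, Lemmas 2.13 and 2.14]. We include the proof to show that four moments suffice.

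**Lemma 1.** *If $\|A\|_F\le1$ and $\|A\|_2\le k^{-1/2}$, then for the sign design there are $U_b$ with $A=\frac1{Lk}\sum_bU_bF_b$ and $\|U_b\|_2\le\sqrt3$.*

*Proof.* Put $C=AA^\top$ and $W=AF^\top$, so that $A=k^{-1}\mathrm E\,WF$. Each column $w$ of $W$ satisfies

$$\mathrm E|w|^2ww^\top=(\operatorname{tr}C)C+2C^2-2\sum_j|a_j|^2a_ja_j^\top.$$

Each ordered pair of distinct columns contributes $C^2$ to $\mathrm E(WW^\top)^2$. Therefore

$$\mathrm E(WW^\top)^2\preceq k(k+1)C^2+k(\operatorname{tr}C)C\preceq3kC.$$

Write $W=T+R$, where $T$ is obtained by truncating the singular values of $W$ at $t=\sqrt3/2$. Since $(s-t)_+\le s^2/(4t)$, we have $RR^\top\preceq(WW^\top)^2/12$.

Let $A_1=k^{-1}\mathrm E\,RF$. For all vectors $\phi$ and $c$,

$$\phi^\top A_1c\le k^{-1}\big(\mathrm E|R^\top\phi|^2\big)^{1/2}\big(\mathrm E|Fc|^2\big)^{1/2}\le\tfrac12(\phi^\top C\phi)^{1/2}|c|.$$

Thus $A_1A_1^\top\preceq C/4$. We have written $A=k^{-1}\mathrm E\,TF+A_1$, where $\|T\|_2\le t$ and $2A_1$ satisfies the hypotheses of the lemma. Iterating gives a representation with $\|U_b\|_2\le t(1+\frac12+\frac14+\cdots)=\sqrt3$. □

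**Theorem 2.** *Let $k\le q^2$ and $\alpha\ge\alpha(K)$. For the sign design,*

$$\mathcal X(7\alpha\Omega)\subseteq\mathcal R(\Omega).$$

*For a given $(a_0,A)$ with $a_0\in\operatorname{int}K$, it suffices that $\alpha\ge\alpha(K,a_0)$.*

*Proof.* Let $\theta=7\alpha\Omega$ and $(a_0,A)\in\mathcal X(\theta)$, with $a_0$ interior. Choose coordinates in which $|u|\le\|u\|_{a_0}\le\alpha|u|$. Proposition 2(b), applied to $\theta A$, gives $\|\theta A\|_F\le2$ and $\|\theta A\|_2\le k^{-1/2}$.

Lemma 1, applied to $\theta A/2$, solves the equations in (4) with $\|U_b\|_2\le2\sqrt3/\theta$. For $y\in Y_k$,

$$\|\Omega U_by\|_{a_0}\le4\sqrt3\,\alpha\Omega/\theta<1,$$

so the conic constraints hold. For boundary $a_0$, apply this to $(a_0+\eta V,A)\in\mathcal X(\theta)$ and use the closedness of $\mathcal R(\Omega)$. □

### 4.3. A random design

Randomization removes the factor $\alpha$. Let $G_1,\dots,G_L$ be independent $k\times N$ standard normal matrices, and let $\mathbf G$ be the matrix obtained by stacking them. Set

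$$F_b=G_b/s,\qquad s=\max\{1,\|\mathbf G\|_2/\sqrt{Lk}\}.$$

Condition (3) holds for every draw, so Theorem 1 always applies.

**Theorem 3.** *Let $k\le q^2$, $0<\delta<1$ and $L\ge200(Nd+\ln(3/\delta))$.*

**(a)** *For every proper cone, each fixed $(a_0,A)\in\mathcal X(23\Omega)$ belongs to $\mathcal R(\Omega)$ with probability at least $1-\delta$.*

**(b)** *If $K$ is homogeneous, as the second order and semidefinite cones are, then $\mathcal X(23\Omega)\subseteq\mathcal R(\Omega)$ with probability at least $1-\delta$.*

*Proof.* Fix $V\in\operatorname{int}K$. On $\mathbb R^{d\times k}$ consider the norm $n(U)=\max_{y\in Y_k}\|Uy\|_V$, with dual norm $n^*$ under the trace inner product. For $H\in\mathbb R^{d\times N}$, define

$$\mu(H)=\mathrm E\,n^*(HG^\top),\qquad\hat\mu(H)=\frac1L\sum_bn^*(HG_b^\top),$$

where $G$ is an independent copy of $G_1$. Then $\mu$ is a norm and $\hat\mu$ is a seminorm.

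*Step 1: comparing $\hat\mu$ with $\mu$.* We use a standard net argument, as in [18]. A seminorm with Lipschitz constant $\lambda$ dominates the absolute value of a linear form of length $\lambda$. Its Gaussian mean is therefore at least $\sqrt{2/\pi}\,\lambda$. Hence $G\mapsto n^*(HG^\top)$ is $\sqrt{\pi/2}\,\mu(H)$-Lipschitz, and (G1) gives

$$\mathrm E\,n^*(HG^\top)^2\le(1+\tfrac\pi2)\mu(H)^2,\qquad\mathrm P\big(|\hat\mu(H)-\mu(H)|>\tfrac15\mu(H)\big)\le2e^{-L/(25\pi)}. \tag{5}$$

The unit sphere of $\mu$ has a $\frac15$-net with at most $11^{Nd}$ points. Except with probability

$$2\cdot11^{Nd}e^{-L/(25\pi)}\le2\delta/3,$$

we have $\frac45\le\hat\mu\le\frac65$ on this net. The maximum $\beta$ of $\hat\mu$ on the sphere then satisfies $\beta\le\frac65+\frac\beta5$, so $\beta\le\frac32$. The minimum is at least $\frac45-\frac3{10}=\frac12$.

By (G1) and (G3), except with probability $\delta/3$,

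$$\|\mathbf G\|_2\le\sqrt{Lk}+\sqrt N+\sqrt{2\ln(3/\delta)}\le\tfrac98\sqrt{Lk}.$$

Thus, with probability at least $1-\delta$,

$$\mu\le2\hat\mu\quad\text{everywhere},\qquad s\le9/8. \tag{6}$$

*Step 2: solving (4).* Assume (6), and let $(V,B)$ be any element of $\mathcal X(1)$. By (G3) and Proposition 2(b), the function $\max_{|y|\le1}\|BG^\top y\|_V$ has mean at most $1.79+\sqrt k/q\le2.79$. It is $0.79$-Lipschitz in $G$. Hence

$$\big(\mathrm E\,n(BG^\top)^2\big)^{1/2}\le2\sqrt{2.79^2+0.79^2}<6.$$

Using $\mathrm EG^\top G=kI$, the Cauchy–Schwarz inequality, (5) and (6), we obtain for every $H$

$$k\langle H,B\rangle=\mathrm E\langle HG^\top,BG^\top\rangle\le6\sqrt{1+\pi/2}\,\mu(H)\le20\hat\mu(H).$$

Now $20\hat\mu/k$ is the support function of the compact convex set

$$\Big\{\frac1{Lk}\sum_bU_bG_b:\ n(U_b)\le20\text{ for all }b\Big\}.$$

So $B$ belongs to this set. Since $G_b=sF_b$ and $20s<23$, it follows that $(V,B/(23\Omega))\in\mathcal R(\Omega)$.

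*Step 3: conclusion.* For (a) with $a_0$ interior, take $V=a_0$ and $B=23\Omega A$. For boundary $a_0$, each event $\{(a_0+\eta V,A)\in\mathcal R(\Omega)\}$ has probability at least $1-\delta$. By Proposition 3(b), these events decrease to $\{(a_0,A)\in\mathcal R(\Omega)\}$ as $\eta\downarrow0$.

For (b), the event (6) does not depend on $B$. An automorphism of $K$ maps any interior $a_0$ to $V$ and preserves both $\mathcal X(23\Omega)$ and $\mathcal R(\Omega)$. So this one event covers all interior $a_0$, and closedness covers the boundary. □

Table 1 follows from Theorems 1–3 and Proposition 1. Particular choices of $k$ give the following.

**Corollary 1.** *Let $N\ge2$.*

**(a)** *Over a second order cone, (1) has an explicit safe SOCP approximation with $O(N^2\epsilon^{-5})$ conic constraints that is 28-tight.*

**(b)** *It also has one with $N^{O(1)}$ conic constraints, uniformly in $\epsilon$, that is $O(1+\sqrt{\ln(1/\epsilon)/\ln N})$-tight.*

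**(c)** *Over the $m\times m$ semidefinite cone, (1) has a random SDP approximation of size polynomial in $N$, $m$ and $\ln(1/\delta)$. It is always safe, and with probability at least $1-\delta$ its tightness is*

$$O\Big(\sqrt{\ln2m}+\sqrt{\ln(1/\epsilon)/\ln(Nm)}\Big).$$

*Proof.* For (a), take $k=\lfloor q^2\rfloor$. Then $11^k\le\epsilon^{-4.8}$ and $\Omega=\sqrt2+q/\sqrt k\le2\sqrt2$, so $7\sqrt2\,\Omega\le28$. For (b), take $k=\min\{\lfloor q^2\rfloor,\lceil\ln N\rceil\}$. For (c), take $k=\min\{\lfloor q^2\rfloor,\lceil\ln(Nm)\rceil\}$. □

## 5. General cones

### 5.1. Optimality of the tightness bounds

A *cone-independent system of size $M$* involves the vectors $a_0,\dots,a_N$ and any finite number of auxiliary vectors in $\mathbb R^d$. It requires $M$ given linear combinations of these vectors to lie in $K$, and any number of other linear combinations to vanish. The coefficients are fixed real scalars. Examples are (4) with any design and every scenario approximation.

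Call an instance $(K,a_0,A)$ *$\alpha$-regular* if $a_0\in\operatorname{int}K$ and $\alpha(K,a_0)\le\alpha$. Call a system *$\alpha$-safe* if every $\alpha$-regular instance that satisfies it lies in $\mathcal X(1)$. By Theorem 1, (4) is $\alpha$-safe for $\Omega=\alpha+q/\sqrt k$.

**Theorem 4.** *Let $\alpha\ge\sqrt2$, $M\ge1$, $N\ge5\alpha^2\ln(4M/\epsilon)$, $d=N+1$ and*

$$0<\theta<\tfrac14\max\big\{\alpha,\ q/\sqrt{\ln4M}\big\}.$$

**(a)** *There is an $\alpha$-regular instance in $\mathcal X(\theta)$ that satisfies no $\alpha$-safe system of size $M$.*

**(b)** *Every $\alpha$-safe system of size $M$ rejects some $\alpha$-regular instance in $\mathcal X(\alpha\theta/\sqrt8)$.*

The proof compares a ball with bodies determined by few points, as in the oracle lower bounds of [4].

*Proof.* For a symmetric convex body $D\subset\mathbb R^N$ with norm $\|\cdot\|_D$, let $K_D=\{(v,w):\|w\|_D\le v\}$. Put $a_0=(1,0)$. The norm induced by $a_0$ is $|v|+\|w\|_D$. Comparing it with $(v^2+|w|^2/R^2)^{1/2}$ shows that

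$$rB_2\subseteq D\subseteq RB_2\quad\Longrightarrow\quad\alpha(K_D,a_0)\le\sqrt2\,R/r. \tag{7}$$

Let $Az=(0,\eta z)$, where $\eta=1/(2\theta\sqrt N)$.

(a) Take the second order cone $K=K_{B_2}$. The instance is $\alpha$-regular. It lies in $\mathcal X(\theta)$ because $\mathrm P(|\tilde z|>2\sqrt N)\le e^{-N/2}\le\epsilon/2$.

Suppose it satisfies an $\alpha$-safe system of size $M$. In a solution, write the values of the $M$ combinations as $v_i(1,y_i)$, with $v_i\ge0$ and $|y_i|\le1$. Put $\lambda=\sqrt{2\ln4M}$ and

$$Z=\{z:\ |z|^2\ge N/2,\ \ |y_i^\top z|\le\lambda\text{ for all }i\}.$$

Since $N\ge32$, Chebyshev's inequality and the union bound give

$$\mathrm P(\tilde z\in Z)\ge1-8/N-Me^{-\lambda^2/2}\ge\tfrac12.$$

First, fix $z\in Z$ and apply the linear map $(v,w)\mapsto(v,(z^\top w/\lambda)e_1)$ to all vectors of the solution. The map fixes $a_0$, preserves the equations, and keeps the $M$ combinations in $K$. By safety the image instance lies in $\mathcal X(1)$. Proposition 2(b) gives $\eta|z|/\lambda\le1/q$, and hence $\theta\ge q/(4\sqrt{\ln4M})$.

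Second, let $\rho=\sqrt2/\alpha$ and $D=\operatorname{conv}(\rho B_2\cup\{\pm y_i\})$. The original solution remains valid over $K_D$, and this instance is $\alpha$-regular by (7). By safety, $\mathrm P(\eta\tilde z\in D)\ge0.9$, so some $z\in Z$ has $\eta z\in D$. Taking the inner product with $z$,

$$\eta|z|^2\le\max\{\rho|z|,\lambda\}=\rho|z|,$$

where we used $\rho|z|\ge\sqrt N/\alpha\ge\lambda$. Hence $\theta\ge\alpha/4$. The two bounds contradict the choice of $\theta$.

(b) Fix an $\alpha$-safe system and keep $K$, $a_0$ and $A$ as above. Let $S\subseteq(\mathbb R^d)^M$ be the affine set of values $\kappa=(\kappa_i)$ taken by the $M$ combinations, subject to the equations. By (a), $S\cap K^M=\emptyset$.

We apply facial reduction [7]. Start with $I=\emptyset$, and let $S_I=\{\kappa\in S:\kappa_i=0\text{ for }i\in I\}$. If $S_I\ne\emptyset$, then some index lies outside $I$, because $0\notin S$. Separate $S_I$ from the product cone in the coordinates outside $I$. As $K$ is self-dual, this gives $\phi_i\in K$ for $i\notin I$, not all zero, with

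$$\sum_{i\notin I}\phi_i^\top\kappa_i\le0\qquad(\kappa\in S_I). \tag{8}$$

Write each nonzero $\phi_i$ as a positive multiple of $(1,y_i)$ with $|y_i|\le1$, and add its index to $I$. Repeat until $S_I=\emptyset$. At most $M$ vectors $y_i$ are produced.

Let $\beta=\alpha/\sqrt8\ge\frac12$ and

$$D=\{w:\ |w|\le\beta,\ \ |y_i^\top w|\le\tfrac12\text{ for all }i\in I\}.$$

Each $(1,y_i)$ is strictly positive on $K_D\setminus\{0\}$. By (8) and induction, a point of $S\cap K_D^M$ would lie in every successive $S_I$, including the empty one. So the system rejects $(K_D,a_0,A)$.

This instance is $\alpha$-regular by (7), since $\frac12B_2\subseteq D\subseteq\beta B_2$. It lies in $\mathcal X(\beta\theta)$ because

$$\mathrm P\Big(\frac{\beta\tilde z}{2\sqrt N}\notin D\Big)\le e^{-N/2}+Me^{-4N/\alpha^2}\le\epsilon.\qquad\square$$

*Remark 2.* In the setting of Theorem 4, suppose also that $M\ge CN^4$ for a sufficiently large absolute constant $C$. Take $k=\min\{\lfloor q^2\rfloor,\lfloor\frac1{10}\ln M\rfloor\}$ and $\delta=\frac12$. Both of our designs then give systems of size at most $M$. Hence the best tightness of $\alpha$-safe systems of size $M$ on $\alpha$-regular instances has order

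$$\alpha\Big(\alpha+\frac q{\sqrt{\ln M}}\Big)\ \text{ for a fixed system},\qquad\alpha+\frac q{\sqrt{\ln M}}\ \text{ pointwise for a random system}.$$

This is a worst-case statement over cones. It does not exclude better formulations for a particular cone.

### 5.2. All reference points at once

In [6], the point $V$ is improved by a heuristic iteration. With a suitable design, the single convex system (4) covers every choice of $V$, up to a factor that does not depend on the cone. The construction borrows the idea of precision sampling [3].

**Theorem 5.** *There is an explicit design of order 1 with $L\le8N^3$ and the following property. For every proper cone $K$ and every $V\in\operatorname{int}K$, if $(a_0,A)$ satisfies (2) with parameter $\Omega_1=\frac32\sqrt{4+\ln2N}\;\Omega$, then $(a_0,A)\in\mathcal R(\Omega)$.*

*Proof.* Choose a prime $Q$ with $N\le Q\le2N$. For $(\beta,\gamma)$ uniform on $\mathbb Z_Q^2$, let $J_j\in\{1,\dots,Q\}$ represent $\beta+\gamma j$. The $J_j$ are uniform and pairwise independent. Independently, let $(s_j)$ be a uniformly chosen row of a Hadamard matrix of order between $N$ and $2N$, restricted to $N$ columns. Define

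$$h=\sum_{i=1}^Q(\sqrt i-\sqrt{i-1})^2\le1+\tfrac14\ln Q,\qquad\psi(i)=\sqrt{Q/h}\,(\sqrt i-\sqrt{i-1}).$$

The row vector $F=(s_j\psi(J_j))_{j\le N}$ satisfies $\mathrm EF^\top F=I$. Its values at the at most $8N^3$ sample points form the design.

If (2) holds with parameter $\Omega_1$, then $a_0\in K$, and after rescaling $t$,

$$t_ja_0\succeq_K\pm\Omega_1a_j,\qquad t\ge0,\qquad|t|\le1.$$

In particular, $a_j=0$ when $t_j=0$. Let $\chi_j$ be the indicator of $J_j\le\lceil Qt_j^2\rceil$, and let $f_j=\chi_j/(1+\sum_{l\ne j}\chi_l)$. Then $\sum_jf_j\le1$ and $\sum_l\mathrm E\chi_l\le1+N/Q\le2$. Conditioning on $J_j$ and using Jensen's inequality,

$$m_j:=\mathrm Ef_j\psi(J_j)\ge\tfrac13\mathrm E\chi_j\psi(J_j)\ge\frac{t_j}{3\sqrt h}.$$

Set $U=\sum_{j:\,t_j>0}s_jf_ja_j/m_j$. Orthogonality of the signs gives $\mathrm E\,UF=A$. Moreover,

$$\pm U\preceq_K\frac{3\sqrt h}{\Omega_1}\,a_0\preceq_K\frac{a_0}\Omega.$$

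Hence (4) holds. □

## 6. Conclusions

Under independent normal perturbations and for $\epsilon\le0.1$, the counterpart (4) meets the three requirements of the introduction.

**(a)** It keeps the cone of the nominal problem and needs no reference point.

**(b)** It is safe for every design once $\Omega\ge\tau(K)+q/\sqrt k$.

**(c)** Its conservatism is $O(\alpha(K)\Omega)$ with an explicit design. With a random design it is $O(\Omega)$ with high probability, pointwise in general and uniformly for homogeneous cones. These orders are optimal in the sense of Remark 2.

The cost is size: (4) is polynomial for logarithmic $k$, but considerably larger than (2). We have not optimized the constants or tested the formulation numerically.

## A. Proof of Proposition 1

(a) If $|u|\le\|u\|_V\le\alpha|u|$, then

$$\mathrm E\Big\|\sum_i\tilde z_iu_i\Big\|_V\le\alpha\Big(\sum_i|u_i|^2\Big)^{1/2}\le\alpha\Big(\sum_i\|u_i\|_V^2\Big)^{1/2}.$$

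The constant $\alpha_{K,V}$ of [6] is the distortion with respect to one particular Euclidean norm, so $\alpha(K,V)\le\alpha_{K,V}$. The bound $\sqrt d$ is John's theorem [16].

(b) By homogeneity we may take $V=(1,0)$. Then $\|(v,w)\|_V=|v|+|w|$, which is within a factor $\sqrt2$ of the Euclidean norm.

(c) We use the argument of Ahlswede and Winter [1], transferred to hyperbolic polynomials one summand at a time as in Song and Zhang [20]. The defining polynomial $p$ is hyperbolic in every interior direction $V$. If $\lambda_1(u),\dots,\lambda_m(u)$ are the roots of $t\mapsto p(tV-u)$, then $\|u\|_V=\max_i|\lambda_i(u)|$.

By the Helton–Vinnikov theorem [14], for any $u,w$ there are symmetric $m\times m$ matrices $U,W$ such that $su+tw$ and $sU+tW$ have the same eigenvalues for all real $s,t$. For a scalar standard normal $\tilde z$, the Golden–Thompson inequality gives

$$\mathrm E\sum_ie^{\lambda_i(u+\tilde zw)}\le\operatorname{tr}\big(e^Ue^{W^2/2}\big)\le e^{\|w\|_V^2/2}\sum_ie^{\lambda_i(u)}.$$

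Let $X=\sum_i\tilde z_iu_i$ with $\sum_i\|u_i\|_V^2=1$. By induction and symmetry, $\mathrm Ee^{s\|X\|_V}\le2me^{s^2/2}$ for $s>0$. Jensen's inequality with $s=\sqrt{2\ln2m}$ gives $\mathrm E\|X\|_V\le\sqrt{2\ln2m}$. □

## References

1. Ahlswede, R., Winter, A.: Strong converse for identification via quantum channels. IEEE Trans. Inform. Theory **48** (2002)
2. Alon, N., Babai, L., Itai, A.: A fast and simple randomized parallel algorithm for the maximal independent set problem. J. Algorithms **7** (1986)
3. Andoni, A., Krauthgamer, R., Onak, K.: Streaming algorithms via precision sampling. In: Proc. FOCS (2011)
4. Bárány, I., Füredi, Z.: Computing the volume is difficult. Discrete Comput. Geom. **2** (1987)
5. Ben-Tal, A., Nemirovski, A.: On safe tractable approximations of chance-constrained linear matrix inequalities. Math. Oper. Res. **34** (2009)
6. Bertsimas, D., Sim, M.: Tractable approximations to robust conic optimization problems. Math. Program. **107**, 5–36 (2006)
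7. Borwein, J.M., Wolkowicz, H.: Facial reduction for a cone-convex programming problem. J. Austral. Math. Soc. **30** (1981)
8. Calafiore, G., Campi, M.C.: Uncertain convex programs: randomized solutions and confidence levels. Math. Program. **102** (2005)
9. Gordon, Y.: Some inequalities for Gaussian processes and applications. Israel J. Math. **50** (1985)
10. Haagerup, U., Musat, M.: On the best constants in noncommutative Khintchine-type inequalities. J. Funct. Anal. **250** (2007); arXiv:math/0611160
11. Hildebrand, R.: An LMI description for the cone of Lorentz-positive maps II. Linear Multilinear Algebra **59** (2011)
12. Kwapień, S.: A remark on the median and the expectation of convex functions of Gaussian vectors. In: Probability in Banach Spaces 9. Birkhäuser (1994)
13. Ledoux, M.: The Concentration of Measure Phenomenon. AMS (2001)
14. Lewis, A.S., Parrilo, P.A., Ramana, M.V.: The Lax conjecture is true. Proc. Amer. Math. Soc. **133** (2005)
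15. Nemirovski, A., Shapiro, A.: Scenario approximations of chance constraints. In: Probabilistic and Randomized Methods for Design under Uncertainty. Springer (2006)
16. Pisier, G.: The Volume of Convex Bodies and Banach Space Geometry. Cambridge University Press (1989)
17. Reis, V.: Optimal vector balancing for zonotopes. arXiv:2605.23866 (2026)
18. Schechtman, G.: More on embedding subspaces of $L_p$ in $\ell_r^n$. Compositio Math. **61** (1987)
19. So, A.M.-C.: Moment inequalities for sums of random matrices and their applications in optimization. Math. Program. **130** (2011)
20. Song, Z., Zhang, R.: Hyperbolic concentration, anti-concentration, and discrepancy. arXiv:2008.09593 (2020)
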